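\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\one}{\mathbf 1}
\title{Classification Aggregation with a Continuum of Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
A continuum of individuals gives fuzzy classifications of a continuum of objects into $p\ge2$ types. Profiles are jointly Borel, each type has a positive quota, and the axioms are imposed at every object. We prove that ZFC, if consistent, can neither prove nor refute that every optimal, independent and zero unanimous aggregation function is, up to null sets of objects, a weighted arithmetic mean with countably additive weights. In ZFC alone, independence and zero unanimity imply optimality and determine the function, up to null sets, through a finitely additive weight. Adding anonymity forces that weight to be Lebesgue measure.

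\tableofcontents

\section{Introduction}
In the group identification problem of Kasher and Rubinstein (1997) \cite{KR} and Samet and Schmeidler (2003) \cite{SS}, a society classifies its own members. Maniquet and Mongin (2016) \cite{MM} let a finite society sort finitely many objects into at least three categories, none of which may stay empty, and found that independence and unanimity lead to dictatorship. Cailloux et al.\ (2024) \cite{CHOS} weakened unanimity, and Filmus (2026) \cite{Fil} gave a quantitative version. In an infinite society, free ultrafilters provide an escape, as they do from Arrow's theorem; see Kirman and Sondermann (1972) \cite{KS} and Fioravanti, Kurata and Stamatis (2026) \cite{FKS}.

For fuzzy classifications of at least three objects, Fioravanti (2025) \cite{Fio} showed that optimality, independence and zero unanimity characterize the weighted arithmetic means. Meng (2025) \cite{M1} stated the same characterization for a continuum of individuals, with a probability measure as the weight. The revised version \cite{M2} of that paper is the closest work to ours. It shows that on measurable profiles the weight can be any \emph{finitely} additive probability that ignores null sets. It also shows that optimality is redundant for three or more types, but not for two.

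These papers keep the set of objects finite. Yet if a continuum of individuals classifies its own members, the objects form a continuum too. We therefore ask: \emph{when the objects also form a continuum, must an optimal, independent and zero unanimous rule be a mean with respect to a probability measure?} There is a reason to expect so. Filling a type is now a condition on an integral over objects, and finitely additive averages over individuals need not commute with such integrals.

We show that the question cannot be settled in ZFC, the usual axioms of set theory including choice, provided these are consistent (\textbf{Theorem 3}). Here profiles are jointly Borel, the axioms hold at each object, and rules are compared up to null sets of objects. Under the continuum hypothesis (CH) the answer is no. In a model obtained by adding random reals to the model used by Larson (2009) \cite{Lar}, the answer is yes. Set theory has entered social choice before, for instance in Zame (2007) \cite{Z}, where the issue is that the desired orderings cannot be obtained without nonconstructive choice. Our statement stays undecided when the full axiom of choice is granted.

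For rules that treat all objects alike, the question reduces to the existence of medial limits. The main difficulty is that independence allows a different, arbitrary function at each object. With finitely many objects one proves that these functions coincide and are linear. With a continuum, no single object affects a quota, and under CH they need not coincide even up to null sets (\textbf{Corollary 2}).

Three consequences of independence and zero unanimity hold in ZFC. First, the rule is determined up to null sets by a finitely additive weight, and it is optimal even for two types (\textbf{Theorem 1}). Second, it cannot be crisp, so the ultrafilter escape is closed (\textbf{Corollary 1}). Third, the anonymity axiom of \cite{M1} forces the arithmetic mean (\textbf{Theorem 4}).

\textbf{Section \ref{model}} describes the model, \textbf{Section \ref{eg}} gives an example, and \textbf{Section \ref{results}} states the results. The appendix contains the proofs.

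\section{Acknowledgements}
Several ideas used here are due to others.
\begin{itemize}
\item Deriving linearity from an adding-up constraint goes back to work such as Acz\'el, Ng and Wagner \cite{ANW}. Giving the spare objects first to one type and then to another is a device of \cite{M2}.
\item Medial limits are due to Mokobodzki (see \cite{Mey}) and Christensen \cite{Chr}. That they may fail to exist is Larson's theorem \cite{Lar}.
\item Lemma 2 follows the method by which local operators are represented as superposition operators under CH; see \cite[Chapter 1]{AZ}.
\item The principle (F) below belongs to the Fubini principles of Friedman \cite{Fri} and Freiling \cite{Fre}. Farah and Magidor \cite{FM} used such a principle in a random real model to exclude Pitowsky's spin models. Fremlin \cite{Frem} treats these principles, medial limits and random forcing at length. We prove Lemma 5 in full, but claim no priority for either half of it.
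\end{itemize}

\section{Model}\label{model}
Let $I=[0,1)$ be the set of individuals and $X=[0,1)$ the set of objects. Both carry Lebesgue measure $\lambda$, and $\oplus,\ominus$ denote addition and subtraction modulo $1$. A set is \textsl{null} if it has outer measure zero. There are $p\ge2$ types. Let $\Delta\subseteq\mathbb R^p$ be the probability simplex, $e_1,\dots,e_p$ its vertices, and $\one=e_1+\dots+e_p$. Fix quotas $q=(q_1,\dots,q_p)$ with $q_t>0$ and $\sum_tq_t\le1$.

A \textsl{fuzzy classification} is a Lebesgue measurable map $a\colon X\to\Delta$ such that
\[\int_Xa(x)_t\,dx\ge q_t\qquad(1\le t\le p).\]
The model of \cite{M1} has $m$ objects of mass $1/m$ each, and $q_t=1/m$. A \textsl{profile} is a Borel map $c\colon I\times X\to\Delta$ such that $c(i,\cdot)$ is a fuzzy classification for every $i$.\footnote{Measurability in each variable separately would be too little. Under CH, order $[0,1)$ by $\prec$ in type $\omega_1$, fix a classification $a$, and let $i$ report $e_1$ at the countably many $x\prec i$ and $a(x)$ elsewhere. Every report meets the quotas, yet each object is put in type 1 by almost everyone.} A \textsl{fuzzy classification aggregation function (FCAF)} is a map $\alpha$ from profiles to fuzzy classifications. A map into $\Delta$ is \textsl{crisp} if all its values are vertices. For a bounded Borel function $f$ on $I\times X$ and a Borel set $E\subseteq X$, we write
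\[f^x(i)=f(i,x),\qquad f_E(i)=\int_Ef(i,x)\,dx.\]

Two FCAFs $\alpha,\beta$ are \textsl{equivalent} if $\alpha(c)=\beta(c)$ a.e.\ for every profile $c$. A \textsl{weighted arithmetic mean} is an FCAF equivalent to
\[\alpha_\mu(c)(x)=\int_Ic(i,x)\,\mu(di)\]
for some countably additive Borel probability $\mu$ on $I$. We call $\alpha_\lambda$ the \textsl{arithmetic mean}. Equivalence must be allowed, since the quotas do not see a null set of objects.

The following assumptions are those of \cite{M1}, with integrals in place of sums. They refer to all profiles $c,c'$, objects $x,y$ and types $t$.

\head{Assumption 1} (Optimality). If $c_X(i)_t$ equals a constant $h$ for a.e.\ $i$, then $\int_X\alpha(c)(x)_t\,dx=h$.

\head{Assumption 2} (Independence). If $c^x=(c')^x$ a.e., then $\alpha(c)(x)=\alpha(c')(x)$.

\head{Assumption 2'} (Symmetry). If $c^x=(c')^y$ a.e., then $\alpha(c)(x)=\alpha(c')(y)$.

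\head{Assumption 3} (Zero Unanimity). If $c(i,x)_t=0$ for a.e.\ $i$, then $\alpha(c)(x)_t=0$.

\head{Assumption 3'} (Coherence). $\essinf_ic(i,x)_t\le\alpha(c)(x)_t\le\esssup_ic(i,x)_t$.

\head{Assumption 4} (Anonymity). Let $J$ and $J+s$ be disjoint Borel subsets of $I$. Let the \textsl{swap} $\sigma$ exchange $j$ and $j+s$ for $j\in J$ and fix everyone else. If $c'(i,x)=c(\sigma(i),x)$ for all $i,x$, then $\alpha(c')(x)=\alpha(c)(x)$ for every $x$.

\medskip
Each primed assumption implies the unprimed one. We omit non-dictatorship, which follows from independence because a single individual is null. When the objects are the individuals themselves, it is natural to rename both at once, as in \cite{SS}. We will need this only for rotations.

\head{Assumption 5} (Impartiality). If $z\in[0,1)$ and $c'(i,x)=c(i\oplus z,x\oplus z)$ for all $i,x$, then $\alpha(c')(x)=\alpha(c)(x\oplus z)$ for every $x$.

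\medskip
A \textsl{charge} is a finitely additive probability $\nu$ on the Borel subsets of $I$ that vanishes on null sets. Equivalently, it is a linear functional on the bounded Borel functions with $\nu(g)\le\esssup g$ for all $g$. Let $f$ be bounded and Borel on $I\times X$. The set function $E\mapsto\nu(f_E)$ is additive, and $|\nu(f_E)|\le\lambda(E)\sup|f|$. Hence it has a density $T_\nu f\in L^\infty(X)$:
\begin{equation}\label{T}
\int_ET_\nu f(x)\,dx=\nu(f_E)\qquad\text{for all Borel }E\subseteq X.
\end{equation}
Both $\nu$ and $T_\nu$ act on vectors coordinatewise.

We call $\nu$ a \textsl{Fubini charge} if, for every such $f$, we have $\nu(f^x)=T_\nu f(x)$ for a.e.\ $x$. Equivalently, for every such $f$ the function $x\mapsto\nu(f^x)$ is Lebesgue measurable with integral $\nu(f_X)$; to see this, apply the latter condition to $f(i,x)1_E(x)$. Countably additive charges are Fubini charges. For any Fubini charge, $\alpha_\nu(c)(x)=\nu(c^x)$ defines an optimal, symmetric and coherent FCAF.

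\head{Proposition 1.} For every charge $\nu$, the map $T_\nu$ is linear and has the following properties.
\begin{itemize}
\item[(a)] If $f(i,x)=g(i)$, then $T_\nu f=\nu(g)$ a.e.
\item[(b)] If $f'(i,x)=f(i,x\ominus z)$, then $T_\nu f'(x)=T_\nu f(x\ominus z)$ for a.e.\ $x$.
\item[(c)] $T_\nu f(x)\le\esssup f^x$ for a.e.\ $x$.
\item[(d)] If $\nu$ gives every Borel set mass $0$ or $1$, then $T_\nu f=\frac12$ a.e.\ for some Borel $f$ with values in $\{0,1\}$. In particular, such a $\nu$ is not a Fubini charge.
\end{itemize}

\section{An Illustration}\label{eg}
\head{Example 1.} Let $p=2$ and $q=(\frac12,\frac12)$. Write $d_n(x)$ for the $n$th binary digit of $x$. For $n\ge1$, the individuals in $A_n=[2^{-n},2^{1-n})$ report
\[c(i,x)=(d_n(x),\,1-d_n(x)),\]
and individual $0$ reports as $A_1$ does. Everyone meets the quotas exactly. So does the arithmetic mean, which gives $\alpha_\lambda(c)(x)=(x,1-x)$.

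Now take a two-valued charge $\nu$ with $\nu((0,\varepsilon))=1$ for all $0<\varepsilon<1$. On finitely many objects, averaging with $\nu$ satisfies Assumptions 1--3. Here it gives the first share $\lim_{n\to\mathcal U}d_n(x)$ for a free ultrafilter $\mathcal U$. This function of $x$ is not measurable (Sierpi\'nski \cite{Sie}), so the outcome is not a classification.

On the other hand, $T_\nu c=(\frac12,\frac12)$ a.e., which is a classification. But \eqref{T} defines it by looking at sets of objects. Our question turns on whether such outcomes can be produced one object at a time, for all profiles at once.

\section{Results}\label{results}
All statements are proved in ZFC unless a further hypothesis is named. An \textsl{opinion} is a Borel map $r\colon I\to\Delta$.

\head{Lemma 1.} Let $\alpha$ be an independent FCAF. For each $x$ there is a unique map $F_x$ from opinions to $\Delta$ with $\alpha(c)(x)=F_x(c^x)$ for all profiles $c$. The function $x\mapsto F_x(c^x)$ is Lebesgue measurable for every Borel $c\colon I\times X\to\Delta$, whether or not $c$ meets the quotas.

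\head{Theorem 1.} Let $\alpha$ be an independent and zero unanimous FCAF. There is a unique charge $\nu$ such that $\alpha(c)=T_\nu c$ a.e.\ for every profile $c$. In particular, $\alpha$ is optimal. It is a weighted arithmetic mean iff $\nu$ is countably additive.

\medskip
We call $\nu$ the \textsl{charge of $\alpha$}. The proof also applies to crisp classifications. With finitely many objects, every two-valued charge gives a crisp rule. With a continuum there is no crisp rule at all.

\head{Corollary 1.} No independent map from crisp profiles to crisp classifications gives an object a type whenever all individuals give it that type.

\medskip
We next ask which charges occur. We answer this under CH, and under the following principle.
\begin{itemize}
\item[(F)] If $Y\subseteq[0,1)$ is not null and $N_y\subseteq[0,1)$ is null for each $y\in Y$, then there is $z\in[0,1)$ such that $\{y\in Y: z\notin N_y\}$ is not null.
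\end{itemize}

\head{Lemma 2.} Assume CH. For every charge $\nu$ there are charges $(\nu_x)_{x\in X}$ such that, for every bounded Borel $f$, we have $\nu_x(f^x)=T_\nu f(x)$ for a.e.\ $x$.

\head{Lemma 3.} Assume (F). The charge of every independent and zero unanimous FCAF is a Fubini charge.

\head{Theorem 2.}
\begin{itemize}
\item[(a)] Under CH, every charge is the charge of some independent and coherent FCAF.
\item[(b)] Under (F), the independent and zero unanimous FCAFs are, up to equivalence, exactly the $\alpha_\nu$ with $\nu$ a Fubini charge.
\item[(c)] In ZFC, the symmetric and zero unanimous FCAFs are exactly the $\alpha_\nu$ with $\nu$ a Fubini charge.
\end{itemize}

A \textsl{medial limit} is a positive linear functional $M$ on bounded real sequences, with $M(1)=1$ and vanishing on finitely supported sequences, that has the following property. For every uniformly bounded sequence of Borel functions $f_n$ on $X$, the function $x\mapsto M((f_n(x))_n)$ is Lebesgue measurable and
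\[\int_XM\big((f_n(x))_n\big)\,dx=M\Big(\Big(\int_Xf_n(x)\,dx\Big)_n\Big).\]
We use two published results.
\begin{itemize}
\item[(M1)] Under CH there is a medial limit \cite{Mey,Chr}.
\item[(M2)] The Filter Dichotomy, which is consistent relative to ZFC \cite{BL}, implies that no finitely additive probability on the subsets of $\mathbb N$ that vanishes on singletons is universally measurable as a function on $\{0,1\}^{\mathbb N}$ \cite{Lar}.
\end{itemize}

\head{Lemma 4.} Some Fubini charge fails to be countably additive iff there is a medial limit.

\head{Lemma 5.} If ZFC is consistent, then so is ZFC $+$ (F) $+$ ``there is no medial limit''.

\medskip
These lead to our main result.

\head{Theorem 3.} If ZFC is consistent, then it neither proves nor refutes the statement
\begin{itemize}
\item[(W)] every optimal, independent and zero unanimous FCAF is a weighted arithmetic mean.
\end{itemize}
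More precisely, (W) fails for all $p$ and $q$ under CH, and it holds for all $p$ and $q$ if (F) holds and there is no medial limit. The same is true if we drop optimality, replace independence by symmetry, or replace zero unanimity by coherence, in any combination.

\medskip
It matters that the axioms hold at each object, as they do in \cite{M1}. If each of their instances were allowed to fail on a null set of objects, then $c\mapsto T_\nu c$ would satisfy them for every charge $\nu$.

Equal treatment of individuals removes the dependence on set theory.

\head{Theorem 4.} Let $\alpha$ be an independent and zero unanimous FCAF.
\begin{itemize}
\item[(a)] If $\alpha$ is anonymous, then it is equivalent to the arithmetic mean.
\item[(b)] If $\alpha$ is impartial, then it equals the arithmetic mean at every profile and every object.
\end{itemize}

Part (a) fails for finitely many objects. Indeed, Rudin \cite{Rud} and Granirer \cite{Gra} showed that there is a rotation invariant charge other than $\lambda$. A swap acts as a rotation on each of three pieces of $I$, so it preserves this charge. For anonymity with finitely many objects, see also \cite{M2}.

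\head{Corollary 2.} Each of the following statements about independent and zero unanimous FCAFs fails under CH and holds under (F). Hence each is undecidable in ZFC, if ZFC is consistent.
\begin{itemize}
\item[(a)] Every such FCAF is equivalent to a symmetric and zero unanimous one.
\item[(b)] Every such FCAF that satisfies Assumption 4 with ``for a.e.\ $x$'' in its conclusion is equivalent to the arithmetic mean.
\end{itemize}

\appendix
\section{Proofs}
The results depend on each other as follows; Proposition 1 is used throughout, and only Lemma 5 uses forcing.
\[
\begin{array}{ccccccc}
&&&&\text{Lemmas 2, 3}&&\text{Lemmas 4, 5}\\
&&&\nearrow&\downarrow&&\downarrow\\
\text{Lemma 1}&\to&\text{Theorem 1}&\to&\text{Theorem 2}&\to&\text{Theorem 3}\\
&\swarrow&\downarrow&&\downarrow&&\\
\text{Corollary 1}&&\text{Theorem 4}&\to&\text{Corollary 2}&\leftarrow&\text{Lemma 5}
\end{array}
\]

\subsection{Proof of Proposition 1}
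\begin{proof}
Linearity, (a) and (b) follow from \eqref{T} and the rotation invariance of $\lambda$.

For (c), the function $h(x)=\esssup f^x$ is Borel, since $h(x)\le a$ iff $\lambda\{i:f(i,x)>a\}=0$. By Fubini's theorem, for a.e.\ $i$ we have $f(i,\cdot)\le h$ a.e. Thus $\int_ET_\nu f=\nu(f_E)\le\int_Eh$ for every Borel $E$.

For (d), repeated bisection gives $a\in[0,1]$ such that $\nu\{i:0<|i-a|<\varepsilon\}=1$ for all $\varepsilon>0$. Put $f(i,x)=d_n(x)$ if $2^{-n}\le|i-a|<2^{1-n}$ with $n\ge1$, and $f(i,x)=0$ otherwise. We have $\int_Ed_n\to\lambda(E)/2$ for finite unions $E$ of dyadic intervals, and hence for all Borel $E$ by approximation. So $f_E(i)\to\lambda(E)/2$ as $i\to a$ with $i\ne a$, and $\nu(f_E)=\lambda(E)/2$. Thus $T_\nu f=\frac12$ a.e., whereas $\nu(f^x)\in\{0,1\}$ for every $x$.
\end{proof}

\subsection{Proof of Lemma 1}
\begin{proof}
Let $\mathcal K$ be the cone of Borel maps $g\colon I\to[0,\infty)^p$ whose coordinates have a constant sum, denoted $|g|$. Put $\rho=1-\sum_tq_t$. We use two constructions.

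\emph{Realization.} Let $g\in\mathcal K$ and let $E\subseteq X$ be Borel with $\lambda(E)=|g|$. The map $\ell(x)=\lambda(E\cap[0,x])$ carries Lebesgue measure on $E$ to Lebesgue measure on $[0,|g|]$. For $x\in E$, put $c(i,x)=e_t$, where $t$ is least with $\ell(x)\le g_1(i)+\dots+g_t(i)$. Then $c$ is crisp and Borel on $I\times E$, and $c_E=g$. If $g$ is constant, then $c$ does not depend on $i$.

\emph{Completion.} Let $c\colon I\times E\to\Delta$ be Borel with $c_E(i)\le q$ coordinatewise for all $i$, and let $u$ be a type. Realizing $q-c_E+\rho e_u$ on $X\setminus E$ extends $c$ to a profile. The hypothesis holds whenever $\lambda(E)\le\min_tq_t$.

Taking $E=\{x\}$ shows that every opinion occurs at $x$ in some profile. So independence defines $F_x$ uniquely. Given any Borel $c$, cut $X$ into finitely many intervals of length at most $\min_tq_t$. On each of them, $F_x(c^x)$ agrees with the outcome at a completion, and is therefore measurable.
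\end{proof}

\subsection{Proof of Theorem 1}
\begin{proof}
Zero unanimity gives $F_x(e_t)=e_t$ for the constant opinion $e_t$, and we use it in no other way. For Borel $c\colon I\times E\to\Delta$, put
\[\Phi(c,E)=\int_EF_x(c^x)\,dx.\]
This is a nonnegative vector whose coordinates sum to $\lambda(E)$.

\emph{Step 1: if $c_E$ is a constant vector $v\le q$, then $\Phi(c,E)=v$.} Complete $c$ using the type $u$. Outside $E$ every opinion is a constant vertex, which $\alpha$ reproduces. The quotas therefore give
\[\Phi(c,E)+q-v+\rho e_u\ge q,\]
so $\Phi(c,E)_t\ge v_t$ for $t\ne u$. Since $u$ is arbitrary and $p\ge2$, we get $\Phi(c,E)\ge v$. The two vectors have the same coordinate sum, so they are equal.

\emph{Step 2: $\Phi(c,E)$ is an additive function of $c_E$.} Put $\delta=\frac12\min_tq_t\le\frac1{2p}$. Suppose that $c_E=d_D=g$, where $a=|g|\le\delta$. As $(p+1)a\le1$, there is a Borel set $E'$ of measure $(p-1)a$ disjoint from $E\cup D$. Realize $a\one-g$ on $E'$ by $c'$. Step 1, applied on $E\cup E'$ and on $D\cup E'$ with $v=a\one$, gives
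\[\Phi(c,E)=a\one-\Phi(c',E')=\Phi(d,D).\]
Call this common value $\Psi(g)$. Realizing $g$ and $h$ on disjoint sets gives $\Psi(g+h)=\Psi(g)+\Psi(h)$ whenever $|g|+|h|\le\delta$.

Extend $\Psi$ to $\mathcal K$ by $\Psi(g)=n\Psi(g/n)$, for any positive integer $n\ge|g|/\delta$. Two choices $n,n'$ agree, by comparison with $nn'$. The extension is additive and nonnegative, the coordinates of $\Psi(g)$ sum to $|g|$, and $\Psi(v)=v$ for constant $v$ by Step 1. Cutting $E$ into pieces of measure at most $\delta$ gives $\Phi(c,E)=\Psi(c_E)$ for every Borel $E$.

\emph{Step 3: $\Psi(g)_t$ depends only on $g_t$.} Suppose $k\in\mathcal K$ and $k_t=0$. Then $k'=|k|(\one-e_t)-k$ lies in $\mathcal K$, and
\[0\le\Psi(k)_t\le\Psi(k+k')_t=0.\]
Now suppose $g_t=h_t$. Put $v=|h|(\one-e_t)$ and $k=g-h+v$. Both lie in $\mathcal K$ and have $t$th coordinate zero. From $g+v=h+k$ we obtain $\Psi(g)_t=\Psi(h)_t$.

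\emph{Step 4: the charge.} A Borel function $\varphi\colon I\to[0,b]$ is the $t$th coordinate of $\varphi e_t+(b-\varphi)e_u\in\mathcal K$, where $u\ne t$. Thus $\Psi(g)_t=L_t(g_t)$, where $L_t$ is additive and nonnegative on the nonnegative bounded Borel functions, and fixes constants. Summing the coordinates of $\Psi(\varphi e_t+(b-\varphi)e_u)$ gives
\[L_t(\varphi)+L_u(b-\varphi)=b=L_u(\varphi)+L_u(b-\varphi).\]
So all the $L_t$ equal one map $\nu$. Extend $\nu$ additively to differences. It is then positive and $\mathbb Q$-linear, and $|\nu(\varphi)|\le\sup|\varphi|$, so it is linear.

For Borel $A\subseteq I$, put $r_A=1_Ae_1+1_{I\setminus A}e_2$. Taking $c(i,x)=r_A(i)$ gives $\nu(A)=\int_XF_x(r_A)_1\,dx$. If $A$ is null, independence gives $F_x(r_A)=F_x(e_2)=e_2$, so $\nu(A)=0$. Hence $\nu$ is a charge. Since $\Phi(c,E)=\nu(c_E)$ for all $E$, we have proved that
\begin{equation}\label{rep}
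F_x(c^x)=T_\nu c(x)\ \text{ for a.e.\ }x,\quad\text{for every Borel }c\colon I\times X\to\Delta.
\end{equation}

Optimality follows from $\int_X\alpha(c)=\nu(c_X)$. For uniqueness, take a profile with opinion $r_A$ at every object of $[0,\delta)$. On this interval $(T_\nu c)_1=\nu(A)$ a.e., so $\alpha$ determines $\nu$. The same profile shows that $\nu=\mu$ if $\alpha$ is equivalent to $\alpha_\mu$. Conversely, if $\nu$ is countably additive, then $\alpha$ is equivalent to $\alpha_\nu$ by Fubini's theorem.
\end{proof}

For later use, put $H_x(g)=F_x(ge_1+(1-g)e_2)_1$ for Borel $g\colon I\to[0,1]$. Then \eqref{rep} gives
\begin{equation}\label{scalar}
H_x(f^x)=T_\nu f(x)\ \text{ for a.e.\ }x,\quad\text{for every Borel }f\colon I\times X\to[0,1].
\end{equation}
In particular, for each fixed $g$ we have $H_x(g)=\nu(g)$ for a.e.\ $x$.

\subsection{Proof of Corollary 1}
\begin{proof}
Suppose such a map exists. Realizations are crisp, and so are completions of crisp maps. The two preceding proofs therefore apply with all opinions and all maps $c$ restricted to be crisp; the cone $\mathcal K$ is unchanged. They give a charge $\nu$ that satisfies \eqref{scalar} for every $f$ with values in $\{0,1\}$. Outcomes are crisp, so $T_\nu f\in\{0,1\}$ a.e.\ for each such $f$. By Proposition 1(a), $\nu$ is two-valued. This contradicts Proposition 1(d).
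\end{proof}

\subsection{Proof of Lemma 2}
\begin{proof}
By CH, list the bounded Borel functions on $I\times X$ as $(f_\xi)_{\xi<\omega_1}$. Fix a real-valued representative $h_\xi$ of each $T_\nu f_\xi$. Let $X_\xi$ be the set of $x$ such that
\begin{equation}\label{dom}
\sum_ka_kh_{\eta_k}(x)\le\esssup\sum_ka_kf_{\eta_k}^x
\end{equation}
for all finite lists of ordinals $\eta_k\le\xi$ and rationals $a_k$. These are countably many conditions, so $X_\xi$ has null complement by Proposition 1(c). By continuity, \eqref{dom} holds on $X_\xi$ for real $a_k$ too.

Fix $x$ and put $S=\{\xi:x\in X_\xi\}$. Inequality \eqref{dom} holds for every finite list from $S$, as one sees from the largest member of the list. Hence $f_\xi^x\mapsto h_\xi(x)$, for $\xi\in S$, defines a linear functional dominated by $\esssup$ on the span of these functions. It is well defined, because \eqref{dom} applies to a vanishing combination and to its negative. By the Hahn--Banach theorem it extends to a linear functional $\nu_x\le\esssup$ on all bounded Borel functions, that is, to a charge. Finally, $\nu_x(f_\xi^x)=h_\xi(x)$ for all $x\in X_\xi$.
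\end{proof}

\subsection{Proof of Lemma 3}
\begin{proof}
By an affine change of scale, it suffices to consider a Borel $f\colon I\times X\to[0,1]$. Let $h$ represent $T_\nu f$. We must show that
\[Y=\{y:\nu(f^y)\ne h(y)\}\]
is null. We move the opinion about object $y$ to the object $y\oplus z$, and compute the outcome $H_{y\oplus z}(f^y)$ in two ways.

First fix $y$. Since $H_x(f^y)=\nu(f^y)$ for a.e.\ $x$, the set
\[N_y=\{z:H_{y\oplus z}(f^y)\ne\nu(f^y)\}\]
is null. Next fix $z$, and apply \eqref{scalar} to $f(i,x\ominus z)$. By Proposition 1(b), $H_x(f^{x\ominus z})=h(x\ominus z)$ for a.e.\ $x$. So the set
\[N^z=\{y:H_{y\oplus z}(f^y)\ne h(y)\}\]
is null. If $y\in Y$ and $z\notin N_y$, then $y\in N^z$. Hence $\{y\in Y:z\notin N_y\}$ is null for every $z$. By (F), $Y$ is null.
\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
(a) Take $(\nu_x)$ from Lemma 2 and put $\alpha(c)(x)=\nu_x(c^x)\in\Delta$. Then $\alpha(c)=T_\nu c$ a.e. So $\alpha(c)$ is Lebesgue measurable, with integral $\nu(c_X)\ge q$. Since each $\nu_x$ is a charge, $\alpha$ is independent and coherent.

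(b) By Theorem 1 and Lemma 3, every independent and zero unanimous FCAF is equivalent to $\alpha_\nu$ for a Fubini charge $\nu$. Conversely, each such $\alpha_\nu$ is symmetric and coherent.

(c) Symmetry makes all the $F_x$ equal to one map $F$. Applying \eqref{rep} to $c(i,x)=r(i)$ gives $F(r)=\nu(r)$ for every opinion $r$. Thus $\alpha=\alpha_\nu$, and \eqref{scalar} says that $\nu$ is a Fubini charge. The converse is as in (b).
\end{proof}

\subsection{Proof of Lemma 4}
\begin{proof}
Given a medial limit $M$, define a charge by
\[\nu(g)=M\Big(\Big(n\int_0^{1/n}g(i)\,di\Big)_n\Big).\]
Applying the defining property of $M$ to $f_n(x)=n\int_0^{1/n}f(i,x)\,di$ shows that $\nu$ is a Fubini charge. The intervals $(0,1/k)$ all have mass $1$ and decrease to the empty set, so $\nu$ is not countably additive.

Conversely, let $\nu$ be a Fubini charge that is not countably additive. There is a Borel partition $(B_n)$ of $I$ with $\gamma=1-\sum_n\nu(B_n)>0$. For a bounded sequence $a$, put
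\[M(a)=\frac1\gamma\Big(\nu\Big(\sum_na_n1_{B_n}\Big)-\sum_na_n\nu(B_n)\Big).\]
This is linear, vanishes on finitely supported sequences, and has $M(1)=1$. It is positive, because for $a\ge0$ the first term dominates every partial sum of the second. Now substitute $a_n=f_n(x)$. The first term is measurable and commutes with integration in $x$, by the Fubini property for $f(i,x)=\sum_nf_n(x)1_{B_n}(i)$. The same holds for the second term, by uniform convergence. So $M$ is a medial limit.
\end{proof}

\subsection{Proof of Lemma 5}
\begin{proof}
\emph{The ground model.} Let $V$ satisfy ZFC and the Filter Dichotomy. We check that (M2) excludes medial limits as we have defined them. Every Borel probability $Q$ on $\{0,1\}^{\mathbb N}$ is the image of $\lambda$ under a Borel map $\phi$. Suppose $\phi^{-1}(S)$ is Lebesgue measurable. By Lusin's theorem, this set and its complement contain countable unions of compact sets, of total measure $1$, on each of which $\phi$ is continuous. Their images show that $S$ is $Q$-measurable. Hence a medial limit restricts to a universally measurable function on $\{0,1\}^{\mathbb N}$, and $V$ has no medial limit.

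\emph{The extension.} In $V$, let $\mathfrak c=2^{\aleph_0}$ and $\kappa=\mathfrak c^+$. Let $P$ be the product measure on $[0,1)^\kappa$, and let $G$ be generic for its measure algebra. For $J\subseteq\kappa$ in $V$, let $V[G_J]$ be the extension by the coordinates in $J$. We use two standard facts about random forcing; see \cite{Kun} and \cite[\S\S551--552]{Frem}.
\begin{itemize}
\item[(R1)] Names for reals, Borel subsets of $X$, and bounded Borel functions on $X$ are represented in $V$ by Borel functions $a(\omega)$, Borel sets of pairs $(\omega,x)$, and Borel functions $h(\omega,x)$, respectively. Each depends on countably many coordinates of $\omega$, its \textsl{support}. Arithmetic, order, evaluation at points of $V$, and Lebesgue integrals in $x$ are computed for $P$-a.e.\ $\omega$.
\item[(R2)] $V[G]$ is the extension of $V[G_J]$ by the measure algebra on the remaining coordinates. Each of these coordinates avoids every Borel null set coded in $V[G_J]$.
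\end{itemize}
Applying Fubini's theorem to a representing set in (R1) gives a third fact.
\begin{itemize}
\item[(R3)] If a condition $b$ forces that $\dot N$ is a Borel null set, then for a.e.\ $x$ in the ground model, $b$ forces $x\notin\dot N$. In particular, a non-null set of the ground model stays non-null.
\end{itemize}
These facts hold over any ground model.

\emph{There is no medial limit in $V[G]$.} Suppose that $b$, with $P(b)>0$, forces that $\dot M$ is a medial limit. For a bounded sequence $a\in V$, let $m_a(\omega)$ represent the real $\dot M(a)$. Define in $V$
\[M(a)=\frac1{P(b)}\int_bm_a\,dP.\]
Then $M$ is positive and linear, vanishes on finitely supported sequences, and has $M(1)=1$.

Let $(f_n)\in V$ be a uniformly bounded sequence of Borel functions. Write $a(x)=(f_n(x))_n$ and $\bar a=(\int f_n)_n$. Interpreting the $f_n$ in $V[G]$ changes neither their integrals nor their values at points of $V$. So there are names for a Borel function $\dot h$, with the same bound as the $f_n$, and for a Borel null set $\dot N$, such that $b$ forces
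\[\dot M(a(x))=\dot h(x)\ \text{ for all }x\notin\dot N,\qquad\int_X\dot h=\dot M(\bar a).\]
Let $h(\omega,x)$ be a bounded representative of $\dot h$. By (R3), for a.e.\ $x$ in $V$ we have $m_{a(x)}=h(\cdot,x)$ a.e.\ on $b$. Therefore, in $V$,
\[M(a(x))=\frac1{P(b)}\int_bh(\omega,x)\,P(d\omega)\qquad\text{for a.e.\ }x.\]
The right side is a measurable function of $x$. By Fubini's theorem its integral is $P(b)^{-1}\int_bm_{\bar a}\,dP=M(\bar a)$. Thus $M$ is a medial limit in $V$, a contradiction.

\emph{(F) holds in $V[G]$.} Let $b\in G$ force that $\dot Y$ is not null and that $\dot N_y$ is null for each $y\in\dot Y$. For each name $\dot Z$ of a Borel null set, in the form (R1), the maximum principle provides names $\dot y_Z$ and $\dot B_Z$, also in that form, such that $b$ forces
\[\dot y_Z\in\dot Y\setminus\dot Z,\qquad\dot B_Z\text{ is a Borel null set containing }\dot N_{\dot y_Z}.\]
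A set of at most $\mathfrak c$ coordinates supports at most $\mathfrak c^{\aleph_0}=\mathfrak c$ names in the form (R1). We may therefore build in $V$ an increasing chain $(J_\xi)_{\xi<\omega_1}$ of subsets of $\kappa$, each of size at most $\mathfrak c$, such that $J_{\xi+1}$ supports $\dot y_Z$ and $\dot B_Z$ whenever $J_\xi$ supports $\dot Z$. Let $J$ be its union. Then $|J|\le\mathfrak c<\kappa$. Since supports are countable, $J$ supports $\dot y_Z$ and $\dot B_Z$ whenever it supports $\dot Z$.

Let $Y_0\subseteq Y$ be the set of values $y_Z$, for $\dot Z$ supported by $J$. It belongs to $V[G_J]$. Every Borel null set $Z$ of $V[G_J]$ has such a name and omits $y_Z$, so $Y_0$ is not null in $V[G_J]$. By (R2) and (R3), it is not null in $V[G]$. Let $z$ be a generic coordinate outside $J$. By (R2), $z$ avoids $B_Z$ for every $\dot Z$ supported by $J$. So $Y_0\subseteq\{y\in Y:z\notin N_y\}$, which proves (F).
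\end{proof}

\subsection{Proof of Theorem 3}
\begin{proof}
Assume CH, which is consistent relative to ZFC. By (M1) and Lemma 4, some Fubini charge $\nu$ is not countably additive. The FCAF $\alpha_\nu$ is optimal, symmetric and coherent. By Theorem 1 it is not a weighted arithmetic mean. So every listed version of (W) fails.

Assume instead that (F) holds and that there is no medial limit, which is relatively consistent by Lemma 5. Let $\alpha$ be independent and zero unanimous. Its charge is a Fubini charge by Lemma 3, and hence countably additive by Lemma 4. By Theorem 1, $\alpha$ is a weighted arithmetic mean. So every listed version of (W) holds.
\end{proof}

\subsection{Proof of Theorem 4}
\begin{proof}
Let $\nu$ be the charge of $\alpha$.

(a) Every opinion occurs at every object. So anonymity gives
\begin{equation}\label{swap}
H_x(1_A)=H_x(1_{A+s})\qquad\text{for every }x,
\end{equation}
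whenever $A$ and $A+s$ are disjoint Borel subsets of $I$. We let the shift depend on the object.

Let $A\subseteq[\frac k4,\frac{k+1}4)$ be Borel. Put $s(x)=(1+x)/4$ if $k\in\{0,1\}$, and $s(x)=-(1+x)/4$ if $k\in\{2,3\}$. Then $A+s(x)$ lies in $I$ and is disjoint from $A$. Put $f(i,x)=1_A(i-s(x))$. By \eqref{scalar} and \eqref{swap},
\[T_\nu f(x)=H_x(1_{A+s(x)})=H_x(1_A)=\nu(A)\qquad\text{for a.e.\ }x.\]
A change of variable gives $f_X(i)\le4\lambda(A)$ for every $i$. Hence $\nu(A)=\nu(f_X)\le4\lambda(A)$. Summing over the four quarters gives $\nu\le4\lambda$, so $\nu$ is countably additive.

By \eqref{swap}, half-open dyadic intervals of equal length have equal mass under $\nu$. Thus $\nu$ and $\lambda$ agree on these intervals, and so $\nu=\lambda$.

(b) Impartiality at $x=0$ gives $F_z(r)=F_0(r(\cdot\oplus z))$ for every $z$ and every opinion $r$. Given $r$, put $c(i,x)=r(i\ominus x)$. Then $F_x(c^x)=F_0(r)$ for every $x$, while $c_X(i)=\int r\,d\lambda$ for every $i$. Integrating \eqref{rep} over $X$ gives $F_0(r)=\int r\,d\lambda$. By rotation invariance, $F_z(r)=\int r\,d\lambda$ for every $z$.
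\end{proof}

\subsection{Proof of Corollary 2}
\begin{proof}
Equivalent FCAFs have the same charge, by Theorem 1.

Assume CH. Apply Theorem 2(a) to a two-valued charge. By Proposition 1(d) and Theorem 2(c), the resulting FCAF refutes (a). Apply it next to a rotation invariant charge $\nu\ne\lambda$ \cite{Rud,Gra}. Swaps preserve $\nu$, so by \eqref{T} they leave $T_\nu c$ unchanged a.e. The resulting FCAF refutes (b).

Assume (F). Statement (a) follows from Theorem 2(b). For (b), the FCAF is equivalent to $\alpha_\nu$ for a Fubini charge $\nu$. Take a profile with opinion $r_A$ on $[0,\delta)$, as in the proof of Theorem 1, and apply a swap $\sigma$ to it. Comparing the outcomes gives $\nu(\sigma^{-1}A)=\nu(A)$. So $\alpha_\nu$ is anonymous, and Theorem 4(a) gives $\nu=\lambda$. Undecidability now follows from Lemma 5 and the relative consistency of CH.
\end{proof}

\end{document}
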